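# A Short Proof of the Sample Complexity of Optimally-Weighted MMD Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood-free inference often requires estimating the maximum mean discrepancy (MMD) from a small number $m$ of simulations. Bharti et al. (2023) showed that optimal weighting gives an error of order $m^{-\nu_c/s-1/2}$, where $s$ is the input dimension of the simulator and $\nu_c$ is the order of a Matérn kernel. Their proof develops a higher-order chain rule for weak derivatives and imports a convergence theorem based on sampling inequalities. In this paper, we give a short proof that needs neither. The main step compares each point with its nearest node, using a Matérn kernel whose lengthscale is proportional to the fill distance. It involves no polynomial reproduction, local polynomial approximation or covering argument. The printed smoothness hypothesis of the original theorem omits a term $s/2$ that its proof uses, and the statement is false without it. We restore this term, remove a rounding, and show that the resulting range of parameters is exactly the range in which the theorem holds.

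## 1. Introduction

Scientific models are often specified by a simulator whose likelihood cannot be evaluated. Their parameters can still be inferred by measuring how far simulated data lie from the observations, and the MMD (Gretton et al., 2012) is a popular distance for this purpose. When simulations are expensive, the cost of inference depends on how many of them are needed to estimate the MMD accurately.

With $m$ independent, equally-weighted simulations, the error is $\mathcal O(m^{-1/2})$ (Briol et al., 2019). Quasi-Monte Carlo inputs reduce it to $\mathcal O(m^{-1+\epsilon})$ for sufficiently regular simulators (Niu et al., 2023). Bharti et al. (2023) introduced the *optimally-weighted* (OW) estimator, and their main result, Theorem 4, gives it the rate $\mathcal O(m^{-\nu_c/s-1/2})$.

The proof of that result has two parts. The first shows that composition with the simulator preserves Sobolev smoothness. It uses a weak chain rule, a weak product rule and an induction over expansions of Faà di Bruno type. The second bounds a quadrature error by citing Wynne et al. (2021, Theorem 9), which in turn rests on the fractional-order sampling inequalities of Arcangéli et al. (2012).

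In this paper, we replace each part with one short lemma, proved in full. Beyond elementary analysis, we use three textbook facts: the Fourier description of the kernels, Stein's extension operator, and interpolation between Sobolev spaces. The first two are also used in the original proof, and none of the three concerns point sets, quadrature or composition.

Section 2 fixes notation and states these facts. Section 3 recalls the estimator and discusses earlier work. Section 4 gives the results, and Section 5 describes the limits of the method. The proofs are in Appendix A.

## 2. Background

We write $|\cdot|$ for the Euclidean norm. The letter $C$ denotes constants that may change from line to line, but depend neither on the point set nor on the function being estimated.

**Likelihood-free inference.** A simulator consists of a probability measure $\mathbb U$ on a base space $\mathcal U\subset\mathbb R^s$ and a generator $G_\theta:\mathcal U\to\mathcal X\subseteq\mathbb R^d$. The model $\mathbb P_\theta$ is the law of $G_\theta(u)$ for $u\sim\mathbb U$. It is compared with a data distribution $\mathbb Q$ on $\mathcal X$. The parameter $\theta$ is fixed throughout.

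**Maximum mean discrepancy (MMD).** Let $k$ be a bounded continuous kernel on $\mathcal X$ with reproducing kernel Hilbert space (RKHS) $\mathcal H_k$. A finite signed measure $\mathbb P$ has the embedding $\mu_{k,\mathbb P}=\int k(\cdot,x)\,\mathbb P(\mathrm dx)$, which satisfies $\langle f,\mu_{k,\mathbb P}\rangle_{\mathcal H_k}=\int f\,\mathrm d\mathbb P$. The MMD is

$$
\mathrm{MMD}_k(\mathbb P,\mathbb Q)=\|\mu_{k,\mathbb P}-\mu_{k,\mathbb Q}\|_{\mathcal H_k}=\sup_{\|f\|_{\mathcal H_k}\le1}\Big|\int f\,\mathrm d\mathbb P-\int f\,\mathrm d\mathbb Q\Big|. \tag{1}
$$

**Sobolev spaces.** For $t\ge0$, the space $H^t(\mathbb R^n)$ has squared norm $\int(1+|\xi|^2)^t|\hat F(\xi)|^2\,\mathrm d\xi$, where $\hat F$ is the unitary Fourier transform. It contains $C_c^\infty(\mathbb R^n)$ as a dense subspace. When $t>n/2$, we identify its elements with their continuous representatives. For an integer $j\ge0$, $\mathcal W^{j,2}(\mathcal U)$ is the space of functions whose weak derivatives up to order $j$ lie in $\mathcal L^2(\mathcal U)$. On $\mathbb R^n$ it coincides with $H^j(\mathbb R^n)$.

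The three facts we cite are the following.

**(F1) Kernels** (Wendland, 2005, Theorems 6.13 and 10.12; Berlinet & Thomas-Agnan, 2004, Theorem 6). Let $\nu>0$ and $t=\nu+n/2$. The function

$$
\Phi(x)=(2\pi)^{-n}\int_{\mathbb R^n}e^{ix\cdot\xi}(1+|\xi|^2)^{-t}\,\mathrm d\xi
$$

is a positive multiple of $|x|^\nu K_\nu(|x|)$, where $K_\nu$ is the modified Bessel function of the second kind. It is continuous and decays exponentially. Up to a positive factor, the Matérn kernels of order $\nu$ on $\mathbb R^n$ are the functions $\rho^{-n}\Phi((x-y)/\rho)$ with $\rho>0$. This function is the reproducing kernel of $H^t(\mathbb R^n)$ under the equivalent norm

$$
\|F\|_\rho^2=\int_{\mathbb R^n}(1+\rho^2|\xi|^2)^t\,|\hat F(\xi)|^2\,\mathrm d\xi. \tag{2}
$$

For a squared-exponential (SE) kernel the weight in (2) becomes $ae^{b|\xi|^2}$ with $a,b>0$, so its RKHS embeds continuously in every $H^t(\mathbb R^n)$. If a kernel is restricted to a subset, its RKHS consists of the restricted functions, each normed by its extension of least norm.

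**(F2) Extension** (Stein, 1970, Chapter VI, Theorem 5). Let $\mathcal U\subset\mathbb R^s$ be bounded, open and convex. There is one linear operator $E$, with $(Eg)|_{\mathcal U}=g$, that is bounded from $\mathcal W^{j,2}(\mathcal U)$ to $H^j(\mathbb R^s)$ for every integer $j\ge0$.

**(F3) Interpolation** (Lions & Magenes, 1972, Chapter 1, Theorems 5.1 and 7.1). If a linear map is bounded from $H^t(\mathbb R^n)$ to $H^t(\mathbb R^s)$ for $t=0$ and for $t=j$, then it is bounded for every $t\in[0,j]$.

## 3. Optimally-Weighted Estimators

Take distinct nodes $u_1,\dots,u_m\in\mathcal U$ and a Matérn kernel $c$ on $\mathcal U$. The optimal weights of Bharti et al. (2023) minimise $\mathrm{MMD}_c(\mathbb U,\sum_iw_i\delta_{u_i})$. Equivalently, they solve

$$
\sum_{i=1}^m w_i\,c(u_j,u_i)=\mu_{c,\mathbb U}(u_j),\qquad j=1,\dots,m. \tag{3}
$$

This is the only property of the weights that we use. The OW estimator of $\mathrm{MMD}_k(\mathbb P_\theta,\mathbb Q)$ is $\mathrm{MMD}_k(\mathbb P_\theta^{m,w},\mathbb Q)$, where $\mathbb P_\theta^{m,w}=\sum_iw_i\delta_{G_\theta(u_i)}$. Its error will be bounded in terms of the fill distance

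$$
h_m=\sup_{u\in\mathcal U}\min_{1\le i\le m}|u-u_i|.
$$

The estimator is also the subject of a chapter of Naslidnyk (2026). Our comparisons and theorem numbers refer to the 2023 paper.

**Related methods.** The weights (3) are those of Bayesian quadrature (O'Hagan, 1991). Their error is customarily bounded through the fact that a Sobolev function vanishing at the nodes has small $\mathcal L^2$ norm (Kanagawa et al., 2020; Wynne et al., 2021). We follow this route. From Bharti et al. (2023) we keep the reduction to the base space and the use of density bounds to control composition in $\mathcal L^2$.

Bounds for functions with scattered zeros are due to Duchon (1978), Madych & Potter (1985), Narcowich et al. (2005) and Arcangéli et al. (2012), among others. The statement of our Lemma 2 is therefore known. The standard proof covers the domain with small regions, uses a cone condition to reproduce polynomials stably from the nodes in each region, applies a Bramble–Hilbert estimate, and sums the local seminorms. The shortest version we know is in Krieg & Sonnleitner (2020, Section 2.1). It treats integer orders and quotes polynomial reproduction, local polynomial approximation and (F2). Recent work on kernel quadrature continues to quote sampling inequalities (Mahsereci & Karvonen, 2026; Bandoni et al., 2026).

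Our proof of Lemma 2 draws on two ideas from sampling theory. The first is to bound a discretisation error by the integrated oscillation of a reproducing kernel (Feichtinger & Gröchenig, 1989; Führ & Gröchenig, 2007; Nashed & Sun, 2010). There it is applied to spaces such as the band-limited functions, whose RKHS norm is the $\mathcal L^2$ norm. The second is to absorb a small multiple of the $\mathcal L^2$ norm into the left-hand side, as in the Poincaré-type inequalities of Pesenson (2004). Our contribution is to combine them by rescaling the Matérn kernel, which treats all real orders at once. We have not seen this argument elsewhere.

## 4. Theoretical Guarantees

**Sample complexity.** The first two assumptions are those of Bharti et al. (2023).

**Assumption A1.** The set $\mathcal U$ is bounded, open and convex. The set $\mathcal X$ either has the same three properties or equals $\mathbb R^d$. The measure $\mathbb U$ has a density with $0<C_{\mathbb U}\le f_{\mathbb U}\le C'_{\mathbb U}$ on $\mathcal U$, and $\mathbb P_\theta$ has a bounded density. The nodes satisfy $h_m=\mathcal O(m^{-1/s})$.

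**Assumption A2.** For some integer $l>s/2$, all partial derivatives of $G_\theta$ of order at most $l$ exist and are bounded on $\mathcal U$.

Boundedness is in absolute value, as in Theorem 6 of the original paper. The derivatives of order $l$ need not be continuous. Since $l\ge1$, the generator is locally Lipschitz.

**Assumption A3.** The kernel $k$ is either Matérn of order $\nu_k$ or SE, in which case we set $\nu_k=\infty$. The kernel $c$ is Matérn of order $\nu_c>0$, and

$$
\tau:=\nu_c+\tfrac s2\ \le\ \min\big(\nu_k+\tfrac d2,\ l\big). \tag{4}
$$

The original assumption is printed as $\nu_c\le\min(\lfloor\nu_k+d/2\rfloor,l)$. The original proof (Appendix A.3 of that paper) invokes it as $\nu_c\le\min(\lfloor\nu_k+d/2\rfloor,l)-s/2$. The second form implies (4). Under the first form the theorem is false, as Theorem 2 shows.

**Theorem 1.** *Under A1–A3, $k(x,\cdot)\circ G_\theta\in\mathcal H_c$ for all $x\in\mathcal X$. Moreover, there is a constant $C$, independent of the nodes, such that every probability measure $\mathbb Q$ on $\mathcal X$ satisfies*

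$$
\big|\mathrm{MMD}_k(\mathbb P_\theta,\mathbb Q)-\mathrm{MMD}_k(\mathbb P_\theta^{m,w},\mathbb Q)\big|\ \le\ C\,h_m^{\nu_c+s/2}\ =\ \mathcal O\big(m^{-\frac{\nu_c}{s}-\frac12}\big).
$$

The inequality holds for every set of nodes, however large its fill distance. The condition on $h_m$ in A1 is needed only to express the bound in terms of $m$.

The proof is in Appendices A.1–A.3, and its main idea is as follows. A function $g$ that vanishes at the nodes equals the error of its own nearest-node approximation. At lengthscale $\rho$, the norm (2) of its extension is at most a constant times $\|g\|_{\mathcal L^2}+\rho^\tau\|g\|_{\mathcal H_c}$. If $\rho$ is a large fixed multiple of $h_m$, the nearest-node error is a small fraction of this norm, simply because the kernel is continuous and decays. The $\mathcal L^2$ term can then be absorbed, which leaves $\|g\|_{\mathcal L^2}\le\rho^\tau\|g\|_{\mathcal H_c}$. The exponent comes from scaling, so no high-order approximation scheme has to be constructed.

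**Necessity of the smoothness condition.** The next result is not used in the proof of Theorem 1. It shows that (4) excludes no parameter values for which the theorem is true in general. Only $d\le s$ needs to be considered. If $d>s$, the locally Lipschitz image $G_\theta(\mathcal U)$ is a null set, so A1 and A2 cannot both hold.

**Theorem 2.** *Let $d\le s$, let $l>s/2$ be an integer, let $\mathcal X=\mathbb R^d$, and let $\mathbb U$ be uniform on $\mathcal U=(0,1)^s$. Let $k$ and $c$ be as in A3, but without condition (4).*

1. *If $\tau>\nu_k+d/2$, there are a generator and nodes satisfying A1 and A2 for which the rate in Theorem 1 fails, whatever weights are used.*
2. *If $\tau>l$, there is a generator satisfying A1 and A2 for which $k(0,\cdot)\circ G_\theta\notin\mathcal H_c$.*

For example, the printed assumption allows $s=d=l=1$, $\nu_k=1/2$ and $\nu_c=1$, which would give the rate $m^{-3/2}$. The construction in Appendix A.4 has error at least a constant times $m^{-1}$.

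## 5. Conclusion

We derived the sample complexity of the OW estimator from the ordinary chain rule and a nearest-node estimate for a rescaled Matérn kernel. The same argument covers Matérn and SE choices of $k$, integer and fractional orders, and the whole admissible range of parameters.

The method has two limitations. Its constant depends on the norm of an extension operator, and we have not tracked how it grows with $s$. It also uses a single lengthscale, set by the largest gap between the nodes. For independent nodes it therefore loses a logarithmic factor, which Krieg & Sonnleitner (2020) show to be avoidable for Sobolev integration. It would be interesting to know whether a spatially varying lengthscale recovers their result.

---

# Supplementary Materials

## A. Proof of Theoretical Results

Appendices A.1 and A.2 each prove one lemma, and Appendix A.3 deduces Theorem 1. Appendix A.4 contains the counterexamples for Theorem 2.

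### A.1. Composition with the generator

**Lemma 1.** *Under A1–A3, there is a constant $K$ such that every $f\in\mathcal H_k$ satisfies $f\circ G_\theta\in\mathcal H_c$ and $\|f\circ G_\theta\|_{\mathcal H_c}\le K\|f\|_{\mathcal H_k}$.*

*Proof.* For any Borel function $\varphi$ on $\mathbb R^d$, the density bounds give

$$
\int_{\mathcal U}|\varphi\circ G_\theta|^2\,\mathrm du\ \le\ C_{\mathbb U}^{-1}\int|\varphi|^2\,\mathrm d\mathbb P_\theta\ \le\ C\,\|\varphi\|^2_{\mathcal L^2(\mathbb R^d)}. \tag{5}
$$

Hence $T\varphi=E(\varphi\circ G_\theta)$ is a well-defined bounded linear map from $\mathcal L^2(\mathbb R^d)$ to $\mathcal L^2(\mathbb R^s)$.

Let $\varphi\in C_c^\infty(\mathbb R^d)$ and $|\alpha|\le l$. Apply the ordinary chain and product rules one coordinate at a time. They express $\partial^\alpha(\varphi\circ G_\theta)$ as a finite sum of terms $b\cdot(\partial^\beta\varphi)\circ G_\theta$ with $|\beta|\le l$. Each $b$ is a product of derivatives of $G_\theta$ of order at most $l$, so it is bounded and independent of $\varphi$. These classical derivatives are also weak derivatives, since a function with a bounded derivative along a segment is Lipschitz there and can be integrated by parts. Applying (5) to each $\partial^\beta\varphi$ and then using (F2), we get

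$$
\|T\varphi\|_{H^l}\le C\|\varphi\circ G_\theta\|_{\mathcal W^{l,2}(\mathcal U)}\le C\|\varphi\|_{H^l}.
$$

By density and the $\mathcal L^2$-continuity of $T$, the map $T$ is bounded from $H^l(\mathbb R^d)$ to $H^l(\mathbb R^s)$. Since $\tau\le l$, (F3) shows that it is bounded from $H^\tau(\mathbb R^d)$ to $H^\tau(\mathbb R^s)$.

Now let $f\in\mathcal H_k$. Since $\tau\le\nu_k+d/2$, (F1) provides a continuous extension $\varphi$ of $f$ to $\mathbb R^d$ with $\|\varphi\|_{H^\tau}\le C\|f\|_{\mathcal H_k}$. The continuous functions $T\varphi$ and $f\circ G_\theta$ agree almost everywhere on the open set $\mathcal U$, and hence everywhere on it. By (F1), $f\circ G_\theta\in\mathcal H_c$ and $\|f\circ G_\theta\|_{\mathcal H_c}\le C\|T\varphi\|_{H^\tau}\le K\|f\|_{\mathcal H_k}$. ∎

Lemma 1 also replaces the appeal to Theorem 3 of Bharti et al. (2023), where such a norm bound is inferred from the membership $k(x,\cdot)\circ G_\theta\in\mathcal H_c$. Membership alone does not imply it. For the identity generator on $(0,1)$ with $\nu_k=1/2$ and $\nu_c=3/4$, each $k(x,\cdot)$ lies in $\mathcal H_c=H^{5/4}(0,1)$, but $\mathcal H_k=H^1(0,1)$ is not contained in $\mathcal H_c$.

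### A.2. Functions vanishing at the nodes

**Lemma 2.** *Let $\mathcal U\subset\mathbb R^s$ be bounded, open and convex, let $c$ be a Matérn kernel on $\mathcal U$ of order $\nu_c>0$, and let $\tau=\nu_c+s/2$. There is $\varepsilon>0$, depending only on $\mathcal U$ and $c$, such that for any nodes $u_1,\dots,u_m\in\mathcal U$ and any $g\in\mathcal H_c$ vanishing at them,*

$$
\|g\|_{\mathcal L^2(\mathcal U)}\le(h_m/\varepsilon)^\tau\,\|g\|_{\mathcal H_c}.
$$

*Proof.* Write $\|g\|$ for $\|g\|_{\mathcal L^2(\mathcal U)}$, which we may assume is nonzero. Take $\Phi$ and $\|\cdot\|_\rho$ from (F1) with $n=s$ and $t=\tau$. Let $c_\rho(u,v)=\rho^{-s}\Phi((u-v)/\rho)$ be the reproducing kernel for $\|\cdot\|_\rho$.

*Extension.* Put $F=Eg$. By (F2), $\|F\|_{\mathcal L^2}\le C\|g\|$. By (F2) and (F3), the map $\varphi\mapsto E(\varphi|_{\mathcal U})$ is bounded on $H^\tau(\mathbb R^s)$. Applying it to the extension of $g$ given by (F1) yields $\|F\|_{H^\tau}\le C\|g\|_{\mathcal H_c}$. By continuity, $F=g$ everywhere on $\mathcal U$. Since $(1+\rho^2|\xi|^2)^\tau\le2^\tau(1+\rho^{2\tau}|\xi|^{2\tau})$, there is a constant $A$, depending only on $\mathcal U$ and $c$, such that

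$$
\|F\|_\rho^2\le A\big(\|g\|^2+\rho^{2\tau}\|g\|_{\mathcal H_c}^2\big)\qquad\text{for all }\rho>0. \tag{6}
$$

*Choice of lengthscale.* Let $\omega_\varepsilon(x)=\sup_{|y|\le2\varepsilon}|\Phi(x+y)-\Phi(x)|$. As $\Phi$ is continuous and decays exponentially, dominated convergence gives $\int_{\mathbb R^s}\omega_\varepsilon\to0$ as $\varepsilon\to0$. Fix $\varepsilon$ so that $3\int\omega_\varepsilon\le1/(2A)$, and set $\rho=h_m/\varepsilon$.

*Comparison with the nearest node.* For $u\in\mathcal U$, let $p(u)$ be the nearest node, with ties broken by index, and put $\Delta_u=c_\rho(\cdot,u)-c_\rho(\cdot,p(u))$. Since $F$ vanishes at the nodes,

$$
g(u)=F(u)-F(p(u))=\langle F,\Delta_u\rangle_\rho. \tag{7}
$$

For $u,v\in\mathcal U$, write $x=(u-v)/\rho$, $a=(p(u)-u)/\rho$ and $b=(p(v)-v)/\rho$. Then $|a|,|b|\le\varepsilon$, so

$$
|\langle\Delta_u,\Delta_v\rangle_\rho|=\rho^{-s}\big|\Phi(x)-\Phi(x+a)-\Phi(x-b)+\Phi(x+a-b)\big|\le3\rho^{-s}\omega_\varepsilon\Big(\frac{u-v}{\rho}\Big).
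$$

The right-hand side has integral at most $1/(2A)$ in either variable. The map $u\mapsto\Delta_u$ is bounded and measurable, and $|g(u)g(v)|\le\frac12(g(u)^2+g(v)^2)$. Therefore

$$
\Big\|\int_{\mathcal U}g(u)\Delta_u\,\mathrm du\Big\|_\rho^2=\int_{\mathcal U}\int_{\mathcal U}g(u)g(v)\langle\Delta_u,\Delta_v\rangle_\rho\,\mathrm du\,\mathrm dv\le\frac{\|g\|^2}{2A}. \tag{8}
$$

*Absorption.* Using (7), the Cauchy–Schwarz inequality, (8) and (6) in turn,

$$
\|g\|^4=\Big\langle F,\int_{\mathcal U}g(u)\Delta_u\,\mathrm du\Big\rangle_\rho^2\le\frac{\|g\|^2}{2A}\,\|F\|_\rho^2\le\frac{\|g\|^2}{2}\big(\|g\|^2+\rho^{2\tau}\|g\|_{\mathcal H_c}^2\big).
$$

Dividing by $\|g\|^2$ and rearranging gives $\|g\|^2\le\rho^{2\tau}\|g\|_{\mathcal H_c}^2$. ∎

### A.3. Proof of Theorem 1

*Proof.* The first claim is Lemma 1 with $f=k(x,\cdot)$.

For the second, let $\psi=\mu_{c,\mathbb U}-\sum_iw_i\,c(\cdot,u_i)$, so that

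$$
\langle g,\psi\rangle_{\mathcal H_c}=\int g\,\mathrm d\mathbb U-\sum_{i=1}^mw_i\,g(u_i)\qquad\text{for all }g\in\mathcal H_c. \tag{9}
$$

Equation (3) says that $\psi$ vanishes at every node. Taking $g=\psi$ in (9) and applying Lemma 2,

$$
\|\psi\|_{\mathcal H_c}^2=\int\psi\,\mathrm d\mathbb U\le\sqrt{C'_{\mathbb U}}\,\|\psi\|_{\mathcal L^2(\mathcal U)}\le\sqrt{C'_{\mathbb U}}\,(h_m/\varepsilon)^\tau\,\|\psi\|_{\mathcal H_c}.
$$

Hence $\|\psi\|_{\mathcal H_c}\le\sqrt{C'_{\mathbb U}}\,(h_m/\varepsilon)^\tau$. By the reverse triangle inequality, (1), (9) and Lemma 1,

$$
\begin{aligned}
\big|\mathrm{MMD}_k(\mathbb P_\theta,\mathbb Q)-\mathrm{MMD}_k(\mathbb P_\theta^{m,w},\mathbb Q)\big|
&\le\mathrm{MMD}_k(\mathbb P_\theta,\mathbb P_\theta^{m,w})\\
&=\sup_{\|f\|_{\mathcal H_k}\le1}\big|\langle f\circ G_\theta,\psi\rangle_{\mathcal H_c}\big|
\ \le\ K\sqrt{C'_{\mathbb U}}\,(h_m/\varepsilon)^\tau.
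\end{aligned}
$$

Finally, $h_m=\mathcal O(m^{-1/s})$ and $\tau/s=\nu_c/s+1/2$. ∎

### A.4. Proof of Theorem 2

*Proof of part 1.* Put $\sigma=\nu_k+d/2<\tau$ and $G_\theta(v)=(v_1,\dots,v_d)$ for $v\in\mathcal U$. Then $\mathbb P_\theta$ is uniform on $(0,1)^d$. Let $N=\lfloor m^{1/s}\rfloor$. As nodes, take the centres of the $N^s$ subcubes of side $1/N$, and place any remaining nodes on the hyperplane $v_1=1/(2N)$. Assumptions A1 and A2 hold.

Fix $\chi\in C_c^\infty(\mathbb R^d)$ equal to $1$ on $[0,1]^d$, and let $f(x)=\chi(x)\cos^2(\pi Nx_1)$. This function vanishes at every simulated point, and $\int f\,\mathrm d\mathbb P_\theta=1/2$. Its Fourier transform is a fixed linear combination of three translates of $\hat\chi$, by vectors of length at most $2\pi N$. Hence $\|f\|_{\mathcal H_k}\le CN^\sigma$ by (F1). For $\mathbb Q=\mathbb P_\theta$ and any weights, (1) shows that the error is

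$$
\mathrm{MMD}_k(\mathbb P_\theta^{m,w},\mathbb P_\theta)\ge\frac1{2CN^\sigma}\ge\frac{m^{-\sigma/s}}{2C}.
$$

This is not $\mathcal O(m^{-\tau/s})$. ∎

*Proof of part 2.* Let

$$
S(t)=\sum_{j\ge2}2^{-j\tau}\sin(2^j\pi t).
$$

Since $\tau>l$, the function $S$ has bounded continuous derivatives up to order $l$. It has period $1/2$, and its periodic $H^\tau$ norm is infinite because $\sum_j2^{2j\tau}2^{-2j\tau}=\infty$. Thus $S\notin H^\tau_{\mathrm{loc}}(0,1)$.

Choose $a>0$ small enough that $\gamma(t)=t+aS(t)$ has $\gamma'\ge1/2$. As $\gamma(0)=0$, we have $\gamma>0$ on $(0,1)$. The generator $G_\theta(v)=(\gamma(v_1),v_2,\dots,v_d)$ satisfies A2, and $\mathbb P_\theta$ has density at most $2$, as A1 requires.

For both Matérn and SE kernels, $k(0,y)=\kappa(|y|^2)$ with $\kappa$ smooth and $\kappa'<0$ on $(0,\infty)$. Setting $g=k(0,\cdot)\circ G_\theta$, we obtain

$$
\gamma(v_1)=\Big(\kappa^{-1}(g(v))-\sum_{i=2}^dv_i^2\Big)^{1/2}.
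$$

If $\Psi:\mathbb R\to\mathbb R$ is smooth with $\Psi(0)=0$, and $F\in H^\tau(\mathbb R^s)$ is bounded, then $\Psi\circ F\in H^\tau(\mathbb R^s)$ (Bahouri et al., 2011, Theorem 2.87). Since $\tau>s/2$, it follows by using cutoffs that $H^\tau_{\mathrm{loc}}(\mathcal U)$ is preserved under composition with any function that is smooth on an open interval containing the range.

Suppose that $g\in\mathcal H_c$. Applying this fact to $\kappa^{-1}$ and then to the square root shows that $v\mapsto\gamma(v_1)$ lies in $H^\tau_{\mathrm{loc}}(\mathcal U)$. Multiplying by products of one-dimensional cutoffs then gives $\gamma\in H^\tau_{\mathrm{loc}}(0,1)$. Hence $S\in H^\tau_{\mathrm{loc}}(0,1)$, a contradiction. ∎
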